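# A short proof of the classification of uniform k-partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dell'Olmo, Hansen, Pallottino and Storchi defined 32 problems of permuting the entries within the rows of an $m\times k$ matrix so as to optimize a measure of its columns. They classified 28 as polynomial, with explicit time bounds, and 3 as NP-hard. We give a short, self-contained proof of this classification. One counting lemma settles fifteen problems, and one sweep settles two more. For maximizing the smallest column range, a direct augmentation takes $O(mk+k^2)$ time and replaces a binary search over matching problems that takes $O(mk+k^{2.5}\log k)$ time. We do not settle the one problem that was left open.

**Key words:** Matrix permutation, column range, bottleneck matching, computational complexity.

## 1 Introduction

Let $W$ be a real matrix with $m$ rows, $k$ columns and $n=mk$ entries. A *$k$-partition* of $W$ is a matrix $W'$ obtained by permuting the entries within each row. Score each column by its minimum, maximum, range or sum. Then combine the $k$ scores in one of the same four ways, and either maximize or minimize the result. This gives 32 problems, which have applications in scheduling and routing. The main result of Dell'Olmo, Hansen, Pallottino and Storchi [2] is the classification of 31 of them.

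We reprove the whole classification, with the same or better time bounds. The only earlier proof we know is that of [2]. All comparisons refer to its technical report version, since we have not consulted the journal text. There are three simplifications.

- A pigeonhole count (Lemma 2) bounds all the column minima and maxima at once. It replaces the exchange induction and the separate optimality arguments that [2] uses for fifteen problems.
- To find a narrowest column, we slide a column rather than an interval. A short observation (Lemma 3) replaces the analysis of usable intervals and feasible sequences in [2]. It also solves the problem of maximizing the difference between two column ranges, for which [2] leaves a case analysis to the reader.
- To maximize the smallest range, we repeatedly take a longest available pair, and a count proves optimality. No threshold search or external matching algorithm is needed. The argument also covers $m=2,3$, which the proof in [2] sets aside.

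Several ingredients are not new. The solutions in Sections 3, 4.1.1, 4.2.1 and 4.3 are those of [2]. So are the three-row reduction in Section 5 and the idea of matching $O(k)$ extreme entries in Section 4.2.2. Sweeping for a shortest interval that meets several lists is a standard technique; see Sadakane and Imai [5]. Our augmentation specializes the augmenting path method for bottleneck assignment (see Derigs and Zimmermann [3]), and its analysis is the usual comparison of a matching with a vertex cover. Besides sorting and heaps, we use without proof only linear-time selection [1] and two NP-completeness results from [4].

Section 2 states the classification. Sections 3 and 4 prove the polynomial cases, and Section 5 the hard ones. Section 6 collects the results.

## 2 Notation and statement of the result

The *inner measures* of a column $C$ are its minimum $l(C)$, its maximum $u(C)$, its range $\delta(C)=u(C)-l(C)$ and its sum $\sigma(C)$. The *global measures* $L$, $U$, $\Delta=U-L$ and $\Sigma$ are the minimum, maximum, range and sum of the $k$ values of an inner measure. For example, $\max(\delta,L)$ asks for a $k$-partition whose smallest column range is as large as possible. We keep the labels $P1,\dots,P32$ of [2]. Comparisons, additions and subtractions have unit cost.

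**Theorem 1:** For each of the 28 problems with a time bound in Tables 1 and 2, an optimal $k$-partition can be found in time of that order. The three problems marked NP-hard are strongly NP-hard for $m=3$, and NP-hard for $k=2$.

Table 1: maximization

| | $L$ | $U$ | $\Delta$ | $\Sigma$ |
|---|---|---|---|---|
| $l$ | $n$ | $n$ | $n$ | $n\log k$ |
| $u$ | $n$ | $n$ | $n$ | $n$ |
| $\delta$ | $n+k^2$ | $n$ | $n\log n$ | $n$ |
| $\sigma$ | NP-hard | $n$ | $n$ | $n$ |

Table 2: minimization

| | $L$ | $U$ | $\Delta$ | $\Sigma$ |
|---|---|---|---|---|
| $l$ | $n$ | $n$ | $n$ | $n$ |
| $u$ | $n$ | $n$ | $n$ | $n\log k$ |
| $\delta$ | $n\log n$ | $n\log k$ | not classified | $n\log k$ |
| $\sigma$ | $n$ | NP-hard | NP-hard | $n$ |

The tables differ from those of [2] only at $\max(\delta,L)$. The bound given there, $k^{2.5}\log k$, omits the $O(n)$ time spent reading $W$ and selecting its extreme entries.

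We assume $m,k\ge2$, since otherwise all $k$-partitions have the same columns. Entries in different positions are distinct objects, and ties between them are broken by a fixed rule. A *transversal* is a set of entries with one from each row.

Our algorithms prescribe columns for certain distinct entries, never giving the same column to two entries of one row. Exchanging these entries into place, one at a time, produces a $k$-partition in $O(n)$ time. It takes at most one exchange per prescribed entry.

## 3 The "trivial" problems

Let $w_{\min}$ and $w_{\max}$ be the smallest and largest entries of $W$. The following objectives do not depend on the $k$-partition:

- $P1$, $P2$: $\min(u,U)$ and $\max(u,U)$, with value $w_{\max}$;
- $P3$, $P4$: $\min(l,L)$ and $\max(l,L)$, with value $w_{\min}$;
- $P5$, $P6$: $\min(\sigma,\Sigma)$ and $\max(\sigma,\Sigma)$, with value the sum of all entries.

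The next problem introduces a tool that we use twice more:

- $P7$: $\max(\delta,U)$.

An *arc* is an ordered pair $(a,b)$ of entries from different rows. Its *tail* is $a$, its *head* is $b$, and its *length* is $b-a$. The range of a column is the greatest length of an arc inside it.

The *low leaders* of a set of entries are its smallest member and its smallest member in any other row, if there is one. The *high leaders* are defined in the same way with largest members.

**Lemma 1:** If there is an arc from a set $A$ to a set $B$, then some longest such arc joins a low leader of $A$ to a high leader of $B$.

**Proof:** Take a longest arc. Replace its tail by the smallest member of $A$ outside the row of its head; this is a low leader. Then treat the head symmetrically. □

For $P7$, apply Lemma 1 with $A=B$ the set of all entries, and move the tail of the resulting arc into the column of its head. This takes $O(n)$ time.

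## 4 The polynomial problems

We group the remaining polynomial problems by what their solutions prescribe: one or two columns, a few entries in each column, or all the columns. One lemma is used in all three groups.

Let $S$ be the $k$-partition whose rows are nondecreasing, and let $\bar l_j$ and $\bar u_j$ be the minimum and maximum of its $j$-th column. Let $x_1\le\dots\le x_k$ be the $k$ smallest entries of $W$, and $y_1\le\dots\le y_k$ the $k$ largest. For any $k$-partition, list the column minima as $l_{(1)}\le\dots\le l_{(k)}$ and the column maxima as $u_{(1)}\le\dots\le u_{(k)}$.

**Lemma 2:** For every $k$-partition and every $j$:

(i) $x_j\le l_{(j)}\le\bar l_j$ and $\bar u_j\le u_{(j)}\le y_j$;

(ii) some column has range at least $\bar u_j-\bar l_j$.

**Proof:** The row containing $\bar l_j$ has at least $j$ entries $\le\bar l_j$, so at least $j$ columns have minimum $\le\bar l_j$. Likewise, at least $k-j+1$ columns have maximum $\ge\bar u_j$. This gives two of the inequalities in (i). It also gives (ii), because some column belongs to both families. The other two inequalities hold because the column minima are $k$ distinct entries, and so are the column maxima. □

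To apply the lemma, note that

$$
\begin{aligned}
&L=u_{(1)},\quad \Delta=w_{\max}-u_{(1)} &&\text{for the inner measure } u,\\
&U=l_{(k)},\quad \Delta=l_{(k)}-w_{\min} &&\text{for the inner measure } l,\\
&\Sigma=\textstyle\sum_j u_{(j)}-\sum_j l_{(j)} &&\text{for the inner measure } \delta.
\end{aligned}\tag{1}
$$

### 4.1 Partitions obtained by prescribing one or two columns

#### 4.1.1 Collecting the row extremes

- $P8$, $P9$, $P10$: $\max(\sigma,U)$, $\max(l,U)$, $\max(l,\Delta)$;
- $P11$, $P12$, $P13$: $\min(\sigma,L)$, $\min(u,L)$, $\max(u,\Delta)$;
- $P14$: $\max(\sigma,\Delta)$.

A column made of the row maxima has the largest possible sum, and it attains the bound $l_{(k)}\le\bar l_k$. By (1), it solves $P8$–$P10$. A column made of the row minima has the smallest possible sum and attains the bound $u_{(1)}\ge\bar u_1$, so it solves $P11$–$P13$. The two columns together solve $P14$. They are found in $O(n)$ time.

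#### 4.1.2 Sliding a column

- $P15$: $\min(\delta,L)$;
- $P16$: $\max(\delta,\Delta)$.

Sort all entries as $e_1,\dots,e_n$. Whenever every row occurs in the list $e_t,\dots,e_n$, let $T_t$ be the transversal consisting of the first entry of each row in that list.

Thus $T_1$ consists of the row minima, and $T_{t+1}$ is obtained from $T_t$ by replacing $e_t$ with the next entry of its row. The sequence ends when there is no next entry. We have $l(T_t)=e_t$, and $u(T_t)$ is a running maximum. After sorting, all the ranges $\delta(T_t)$ are therefore computed in $O(n)$ time.

**Lemma 3:** For every transversal $D$, some $T_t$ has the same minimum as $D$ and is no larger than $D$ in any row. In particular, $\delta(T_t)\le\delta(D)$.

**Proof:** Let $e_t$ be the first entry of $D$ in the sorted list. Then $D$ lies in $e_t,\dots,e_n$, and $T_t$ takes the smallest entry of each row in that list. □

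**Theorem 2:** Problems $P15$ and $P16$ can be solved in $O(n\log n)$ time.

**Proof:** By Lemma 3, $P15$ is solved by making a column of the $T_t$ with least range.

For $P16$, let $\omega_t$ be the greatest length of an arc with both ends outside $T_t$. Putting $T_t$ in one column and that arc in another gives $\Delta\ge\omega_t-\delta(T_t)$. We maximize $\omega_t-\delta(T_t)$ over all $t$, for both $W$ and $-W$, and return the corresponding $k$-partition. Negation does not change any range, so both matrices supply valid candidates.

If the optimum is zero, every $k$-partition is optimal. Otherwise, let $C$ and $D$ be a widest and a narrowest column of an optimal $k$-partition. Since $\delta(C)>\delta(D)$, we have $l(C)<l(D)$ or $u(C)>u(D)$. After negating if necessary, we may assume $l(C)<l(D)$.

Take $T_t$ from Lemma 3, and turn the column $D$ into $T_t$ by at most one exchange per row. These exchanges can only increase entries of $C$. They do not move its minimum, which is smaller than every entry of $T_t$. So this column does not become narrower, and it is now disjoint from $T_t$. Hence

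$$\omega_t-\delta(T_t)\ge\delta(C)-\delta(D),$$

and the best candidate is optimal.

To compute $\omega_t$, keep each row's smallest entry outside $T_t$ in a min-heap, and each row's largest such entry in a max-heap. The two best elements of each heap are the leaders required by Lemma 1. A step of the sweep changes only one row, so it costs $O(\log m)$ time. □

### 4.2 Partitions obtained by spreading entries over the columns

#### 4.2.1 Spreading the extreme entries

- $P17$, $P18$, $P19$: $\max(u,L)$, $\max(u,\Sigma)$, $\min(u,\Delta)$;
- $P20$, $P21$, $P22$: $\min(l,U)$, $\min(l,\Sigma)$, $\min(l,\Delta)$;
- $P23$: $\max(\delta,\Sigma)$.

The entry of any given rank can be found in $O(n)$ time [1]. Hence so can the sets $\{x_1,\dots,x_k\}$ and $\{y_1,\dots,y_k\}$, which are disjoint because $n\ge2k$.

Placing the $y$'s in different columns attains all the bounds $u_{(j)}\le y_j$. By (1), this solves $P17$–$P19$. Placing the $x$'s in different columns solves $P20$–$P22$ in the same way. Doing both solves $P23$. For this it suffices to give each pair of the next lemma its own column. All seven problems thus take $O(n)$ time.

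**Lemma 4:** In $O(n)$ time, the $x$'s can be paired with the $y$'s so that no pair lies within one row.

**Proof:** List the $x$'s by nondecreasing row index and the $y$'s by nonincreasing row index, and pair them in that order. Because the two orders are opposite, all pairs that lie within a row lie within the same row $R$.

Suppose that $p$ pairs lie within $R$ and $q$ pairs avoid $R$. Then $R$ contains $2p+(k-p-q)\le k$ of the paired entries, so $p\le q$. Let each pair within $R$ trade its $y$ with a different pair avoiding $R$. Every altered pair then has exactly one entry in $R$. □

#### 4.2.2 Spreading k long arcs

- $P24$: $\max(\delta,L)$.

Let $z$ be the optimal value. A *matching* is a set of arcs with distinct tails and distinct heads. An entry is allowed to be the tail of one arc and the head of another. Taking a longest arc from each column of an optimal $k$-partition gives a matching $M^*$ of $k$ arcs, each of length at least $z$. Conversely, any such matching solves the problem.

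**Lemma 5:** A matching of $k$ arcs, each of length at least $z$, yields an optimal $k$-partition in $O(n)$ time.

**Proof:** Each arc uses a given row at most once, so the $k$ entries of that row are used at most $k$ times in total. We can therefore assign to every entry $e$ used twice its own unused entry $e'$ in the same row. Substitute $e'$ for $e$ as a head if $e'\ge e$, and as a tail otherwise. No arc gets shorter, and the arcs become disjoint. Give each its own column. □

We build the matching by applying the following procedure $k$ times, starting from $M=\emptyset$. The procedure does not need to know $z$.

**Procedure** *Augment*$(M)$:

1. Let $A$ be the set of entries that are not tails in $M$, and let $B$ be the set of all entries.
2. Choose a longest arc $(a,b)$ from $A$ to $B$, using Lemma 1. Set $\mathrm{pred}(b):=a$ and delete $b$ from $B$.
3. If $M$ has an arc $(a',b)$, insert $a'$ into $A$ and return to step 2.
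4. Add $(\mathrm{pred}(b),b)$ to $M$. If $M$ has another arc $(\mathrm{pred}(b),b')$ with the same tail, remove that arc and repeat step 4 with $b:=b'$.

**Theorem 3:** Problem $P24$ can be solved in $O(n+k^2)$ time.

**Proof:** Whenever step 2 begins,

$$\#\{\text{entries outside }A\}+\#\{\text{entries outside }B\}=|M|<k. \tag{2}$$

Indeed, this holds after step 1, and each return to step 2 follows one deletion from $B$ and one insertion into $A$. By (2), fewer than $k$ arcs of $M^*$ have their tail outside $A$ or their head outside $B$. So some arc of $M^*$ runs from $A$ to $B$. The arc chosen in step 2 therefore exists and has length at least $z$. Also by (2), step 2 is executed at most $k$ times in a call.

In step 4, the entry $\mathrm{pred}(b)$ entered $A$ only after $b'$ was deleted from $B$, so $b'$ was deleted before $b$. Thus step 4 follows an alternating path backwards in time, and it ends with a matching that has one more arc. After $k$ calls, Lemma 5 applies.

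For the running time, select and sort the $2k$ smallest entries and, separately, the $2k$ largest. This is done once, in $O(n+k\log k)$ time. By (2), $A$ always contains more than $k$ members of the first list. They cannot all lie in one row, so both low leaders of $A$ are in that list. Likewise, both high leaders of $B$ are in the second list. The procedure can thus work on these two lists alone.

During a call, $A$ only grows, and its leaders are updated in constant time per insertion. The set $B$ only shrinks, so its leaders are tracked by two pointers that only move down the second list. Each of the $k$ calls therefore takes $O(k)$ time. □

### 4.3 Partitions obtained by prescribing all the columns

- $P25$, $P26$: $\min(u,\Sigma)$, $\max(l,\Sigma)$;
- $P27$, $P28$: $\min(\delta,U)$, $\min(\delta,\Sigma)$.

**Theorem 4:** The matrix $S$, which is computed in $O(n\log k)$ time, is optimal for $P25$–$P28$.

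**Proof:** In $S$ we have $u_{(j)}=\bar u_j$ and $l_{(j)}=\bar l_j$ for every $j$. Lemma 2(i) and (1) give optimality for $P25$, $P26$ and $P28$. Lemma 2(ii) gives it for $P27$. □

## 5 NP-completeness results

- $P29$, $P30$, $P31$: $\min(\sigma,\Delta)$, $\min(\sigma,U)$, $\max(\sigma,L)$.

The decision versions take an integer matrix and an integer $H$, and ask for a $k$-partition of value $H$. The proof below applies equally if they ask for a value at least as good as $H$. We use two problems from [4].

- *Numerical 3-Dimensional Matching* is strongly NP-complete. Given three lists of $k$ positive integers with total $k\beta$, where $\beta$ is an integer, it asks whether they can be split into $k$ triples of sum $\beta$, each with one member from every list.
- *Partition* is NP-complete. It asks whether given positive integers $s_1,\dots,s_m$ can be split into two parts of equal sum.

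**Theorem 5:** The decision versions of $P29$–$P31$ are strongly NP-complete for $m=3$, and NP-complete for $k=2$.

**Proof:** A $k$-partition is a certificate, so the problems are in NP. Let $\mu$ be the sum of all entries divided by $k$. Every $k$-partition has $\Delta\ge0$, $U\ge\mu$ and $L\le\mu$. In each case, equality holds exactly when all column sums are equal.

For $m=3$, take the three lists as rows. The column sums can be made equal exactly when the required triples exist. For $k=2$, take the rows $(2s_i,0)$. The column sums can be made equal exactly when the Partition instance has a solution. In both cases $\mu$ is an integer, and we take $H=0$ for $P29$ and $H=\mu$ for the others. □

The report [2] also observes, using matching algorithms, that these problems are polynomial for $m=2$. The classical opposite ordering gives this directly. Arrange the rows as $a_1\le\dots\le a_k$ and $b_1\ge\dots\ge b_k$. In any $k$-partition, one of $a_j,\dots,a_k$ shares a column with one of $b_1,\dots,b_j$, so $U\ge a_j+b_j$. Symmetrically, $L\le a_j+b_j$. Since this holds for every $j$, the arrangement solves all three problems, in $O(k\log k)$ time.

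## 6 Conclusions

Sections 3, 4.1.1 and 4.2.1 each solve seven problems in linear time. Theorems 2, 3 and 4 give the other seven time bounds, and Theorem 5 gives the three hardness results. This completes the proof of Theorem 1. The remaining problem, $P32$: $\min(\delta,\Delta)$, was left open in [2], and we make no claim about it.
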